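# The Optimal Pooling Width of GraphSAGE for Clustering Coefficients and Local Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamilton, Ying and Leskovec proved that GraphSAGE can approximate the clustering coefficients of a given graph with distinct node features. Their network is tailored to that graph, and its dimension can grow with the number of nodes. Here we show that, with random features, one fixed GraphSAGE network with two max-pooling rounds works on graphs of every size and every degree. It has error at most $\epsilon$, with constant probability, at any node whose neighbors have at most $\kappa$ times its degree, and it pools $O(\kappa/\epsilon+1/\epsilon^2)$ coordinates. We prove a matching lower bound for max-pooling networks of any depth, with arbitrary update functions and unlimited precision. The same sharp bound holds for the density of every fixed motif in a node's neighborhood. The second round, the random features, the degree condition and GraphSAGE's normalization step are all necessary.

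## 1 Introduction

Graph neural networks are trained on some graphs and applied to others. A guarantee about their expressive power is therefore most useful when a single parameter setting serves all inputs.

The paper that introduced GraphSAGE [12] took the clustering coefficient as a test of whether feature aggregation can recover graph structure. Its Theorem 1 says that, for a graph with pairwise separated features, some parameter setting approximates every clustering coefficient after four iterations. Three of these iterations pool over neighbors, and the fourth is a readout.

However, the parameters in that theorem are chosen after the graph, and the dimension is of order $|\mathcal V|$ in the worst case. The authors point out both restrictions and suggest that fewer iterations may suffice. Later fixed-depth universality theorems allow the graph to vary, but bound its size or its degree [1, 11, 19]. Without such bounds, Lipschitz networks with random features are not universal [17].

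**Present work.** We determine how many coordinates GraphSAGE must pool for this task. Call a node *$\kappa$-balanced* if no neighbor has more than $\kappa$ times its degree. For example, all nodes of a regular graph are $1$-balanced. For error $\epsilon$ at $\kappa$-balanced nodes, the optimal width is

$$\Theta\left(\frac{\kappa}{\epsilon}+\frac1{\epsilon^2}\right).$$

The upper bound uses two pooling rounds, and none of its parameters depends on the graph, its size or its degrees. The lower bound allows any number of rounds, so additional depth saves at most a constant factor. Both bounds extend from edges among a node's neighbors to arbitrary fixed motifs.

We also treat the hypothesis of [12] itself, in which the features are distinct but fixed. There, two rounds give exact answers on all graphs over the node set, and width $\Theta(|\mathcal V|)$ is optimal at every depth.

## 2 Related work

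Our results connect random-feature networks, sampling estimators, and lower bounds for message passing.

**Random features and identifiers.** Message passing without identifiers cannot count triangles [5]. Sato et al. [19] show that random features reveal local structure on bounded-degree graphs, and they test this on clustering coefficients. Universality at fixed size is proved in [1, 11], and [13] counts substructures through expectations over random inputs. Soeteman et al. [20] study which queries can be answered exactly under every assignment of identifiers.

The closest work on unbounded graphs is that of Nerem et al. [17]. They prove that uniformly Lipschitz networks are not size-uniformly universal, and they give size-uniform constructions for tree detection and a local spanning-tree task. Our network lies outside their class because $\ell_2$ normalization is not Lipschitz near the origin.

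**Sketches and sampling.** Minima of random labels are a classical way to estimate set sizes [6] and overlaps [3]. Becchetti et al. [2] apply them to local triangle counts. Sketches are also used in graph networks for link prediction [4, 9].

We use two further ideas from sampling. One is to weight an observation by its inverse probability given a threshold, as in priority sampling [10]. The other is due to Klusowski and Wu [14], who give fully sampled motifs a negative weight in order to cancel the leading variance term. Their model reveals the entire neighborhood of a sampled node at a known sampling rate. Under max-pooling, each node sees a different, dependent part of the sample, and the rate is unknown. Our estimator recovers the cancellation in this setting.

**Width lower bounds.** Loukas [16] derives depth–width bounds from distributed computing, where messages have finitely many bits. Bounds that ignore precision follow from the observation that $M$ maxima depend on at most $M$ inputs [18]; see [8] for a recent application to graphs. We use that observation for fixed features. For random features, we simulate the network by an adaptive procedure that reads few bits of a random graph.

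## 3 Proposed method

We first fix the architecture and the target, and then describe the estimator that the network will compute.

### 3.1 Architecture and target

Graphs are finite, simple and undirected. Node $u$ has neighborhood $\mathcal N(u)$, degree $d_u$ and feature vector $\mathbf x_u$. A *max-pooling network* with $K$ rounds computes

$$\mathbf h^0_u=\mathbf x_u,\qquad \mathbf h^t_u=\psi_t\Big(\mathbf h^{t-1}_u,\ \max_{y\in\mathcal N(u)}\phi_t(\mathbf h_y^{t-1})\Big),\qquad z_u=f(\mathbf h^K_u).$$

Here $\phi_t$ takes values in $\mathbb R^{m_t}$, the maximum is coordinatewise, and an empty maximum is zero. We call each pooled coordinate a *channel*. The *width* is $M=m_1+\dots+m_K$. In our lower bounds, $\phi_t,\psi_t,f$ are arbitrary measurable maps.

A *GraphSAGE network* is the special case in which $\phi_t$ is a ReLU multilayer perceptron (MLP) with nonnegative outputs, $f$ is a ReLU MLP with one hidden layer, and

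$$\psi_t(\mathbf h,\mathbf a)=\frac{\operatorname{ReLU}(\mathbf W^t(\mathbf h,\mathbf a))}{\|\operatorname{ReLU}(\mathbf W^t(\mathbf h,\mathbf a))\|_2},$$

with $0/0=0$. This is the full-neighborhood model in which Theorem 1 of [12] is proved. We do not count the readout as a round, so that theorem uses three rounds.

A *motif* is a graph $F$ on $[r]=\{1,\dots,r\}$, $r\ge2$, with no isolated vertex. A *copy* of $F$ at $v$ is a tuple $(u_1,\dots,u_r)$ of distinct neighbors of $v$ such that $u_pu_l$ is an edge whenever $pl$ is an edge of $F$. For $d_v\ge r$, set

$$c_v^F=\frac{\#\{\text{copies of $F$ at $v$}\}}{(d_v)_r},\qquad (d)_r=d(d-1)\cdots(d-r+1).$$

When $F$ is a single edge, this is the clustering coefficient $c_v$. All statements about $c^F_v$ concern nodes with $d_v\ge r$. Implicit constants depend only on $F$.

### 3.2 What two rounds reveal

Fix integers $1\le s\le m$. Give each node $u$ independent uniform features $x_{u0},\dots,x_{u,2m}\in[0,1]$, and call the family $(x_{uk})_u$ *column $k$*. Almost surely all entries are positive and distinct. For a target node $v$, define

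$$a_{uk}=\min_{y\in\mathcal N(u)}x_{yk},\qquad Y_k=a_{vk},\qquad w_k=\operatorname*{argmin}_{y\in\mathcal N(v)}x_{yk},\qquad \tau=\frac smY_0 .$$

The *record* $D$ of $v$ consists of $Y_0,\dots,Y_{2m}$ and the numbers

$$\alpha_{jk}=\min(\tau,a_{w_jk}),\qquad \beta_{jk}=\min(\tau,x_{w_jk})\qquad (j\in[2m],\ k\in[m],\ j\ne k).$$

The first round will compute the minima $a_{uk}$. In the second, $w_j$ will send its part of the record to $v$.

Let $J=\{k\in[m]:Y_k<\tau\}$ and $T=\{m+1,\dots,2m\}$. These index a small sample of about $s$ neighbors and a large sample of $m$ neighbors. For $k\in J$, the record supports two tests:

- $\beta_{jk}=Y_k$ holds exactly when $w_j=w_k$.
- $\alpha_{jk}=Y_k$ holds exactly when $w_k$ is a neighbor of $w_j$ and attains the minimum $a_{w_jk}$.

### 3.3 A scale-invariant estimator

Write $P_i=[r]\setminus\{i\}$ for $0\le i\le r$, so that $P_0=[r]$. Let $\mathcal N_F(l)$ be the neighborhood of $l$ in $F$.

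**Algorithm 1: the estimator $\Phi(D)$.**

1. Call a tuple $\mathbf k=(k_1,\dots,k_r)$ of distinct indices *$i$-admissible* if $k_i\in T$ when $i\geq 1$, and if every $l\in P_i$ satisfies
$$k_l\in J,\qquad \beta_{k_pk_l}\ne Y_{k_l}\ \ (p\ne l),\qquad \alpha_{k_pk_l}=Y_{k_l}\ \ (p\in\mathcal N_F(l)).$$

2. Compute
$$\widehat\Theta_{\mathbf k,l}=\max\Big\{\frac{m\tau}4,\ \sum_{k\in[m]\setminus J}\ \min_{p\in\mathcal N_F(l)}\alpha_{k_pk}\Big\},\qquad S_i=\sum_{\mathbf k\ i\text{-admissible}}\ \prod_{l\in P_i}\widehat\Theta_{\mathbf k,l}^{-1}.$$

3. Let $\mu_p=\frac1m\sum_{j\in T}Y_j^p$ for $p=1,2$. Let $q$ be $2\mu_1^2/\mu_2-1$, clipped to $[0,\frac1{r+1}]$. For $0\le i<r$, put $\hat d_i=(1-(i+1)q)/\mu_1$.

4. Return
$$\Phi(D)=\frac{(\hat d_0/m)\sum_{i=1}^rS_i-(r-1)S_0}{\hat d_0\hat d_1\cdots\hat d_{r-1}}.$$

For $i\ge1$, the sum $S_i$ counts copies with one node in the large sample and all others in the small sample. Subtracting $(r-1)S_0$ reduces the error of the small sample from order $s^{-1/2}$ to order $s^{-1}$. The number $\hat d_i$ estimates $d_v-i$.

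The estimator satisfies $\Phi(\lambda D)=\Phi(D)$ for all $\lambda>0$. This matters because the entries of $D$ have order $1/d_v$. Normalization enlarges them to constant order without changing the estimate.

## 4 Theoretical analysis

Our main result is that one network serves all graphs.

**Theorem 1.** *Fix a motif $F$, $\kappa\ge1$, $\epsilon\in(0,1)$ and $\delta\in(0,\frac13]$. There is a two-round GraphSAGE network whose width, feature dimension and state dimensions are*

$$O\Big(\Big(\frac\kappa\epsilon+\frac1{\epsilon^2}\Big)\log\frac1\delta\Big)$$

*and which has the following property. If all feature entries are independent and uniform on $[0,1]$, then for every graph and every $\kappa$-balanced node $v$,*

$$\Pr\big[\,|z_v-c_v^F|\le\epsilon\,\big]\ge1-\delta .$$

Taking $\delta=1/(100n)$ covers all $\kappa$-balanced nodes of an $n$-node graph simultaneously, with probability $0.99$. For fixed $\kappa$ and $\epsilon$, the width is then $O(\log n)$.

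For constant $\delta$, Theorem 1 is optimal in both $\kappa$ and $\epsilon$.

**Theorem 2.** *Let the features have any joint distribution that depends only on the node set. Suppose that a max-pooling network of any depth satisfies $\Pr[|z_v-c^F_v|\le\epsilon]\ge\frac23$ at every $\kappa$-balanced node of every graph. If $\epsilon\le\epsilon_F$, where $\epsilon_F>0$ depends only on $F$, then*

$$M=\Omega\Big(\frac\kappa\epsilon+\frac1{\epsilon^2}\Big).$$

The features in Theorem 2 may include unique identifiers and shared randomness. The proof constructs graphs on which a channel reveals little about the edges, however many digits it carries.

The next result strengthens Theorem 1 of [12] under its own hypothesis. It also shows that distinct features alone cannot give a width independent of graph size.

**Theorem 3.** *Fix $n\ge3$ nodes with distinct feature vectors.*

*(a) For each motif $F$, one two-round GraphSAGE network of width $2n$ has $z_v=c_v^F$ exactly, on every graph over these nodes.*

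*(b) A max-pooling network of any depth with $|z_v-c_v|\le\epsilon$ at all $1$-balanced nodes of these graphs has $M\ge(1-2\epsilon)(n-1)/4$.*

The remaining ingredients of Theorem 1 are also needed.

**Proposition 4.** *Fix $\epsilon<\frac12$, let the features be as in Theorem 2, and consider the requirement $\Pr[|z_v-c_v|\le\epsilon]\ge\frac23$.*

*(a) No one-round network meets it at all $1$-balanced nodes.*

*(b) Meeting it at all nodes of all graphs on $n=3g$ nodes requires $M\ge n/36$.*

*(c) Suppose that the features are i.i.d. with compact support and that all maps $\phi_t,\psi_t,f$ are continuous, as in GraphSAGE without normalization. Then no network meets it on all regular graphs.*

The proofs are in Appendices A–C.

## 5 Conclusion

Two max-pooling rounds of width $\Theta(\kappa/\epsilon+1/\epsilon^2)$ estimate clustering coefficients and local motif densities on graphs of unbounded size and degree. No deeper max-pooling network improves this width by more than a constant factor.

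Like the theorem they extend, these results concern representation in real arithmetic and do not address training. Our second round packs many digits into each channel. The hidden layers of the MLPs have sizes depending only on $F,\kappa,\epsilon,\delta$, but we have not bounded those sizes explicitly. We leave open the optimal width under a fixed word length, the optimal dependence on $\delta$, and the corresponding bounds for mean aggregation.

# Appendices

## A Proof of Theorem 1

The proof rests on three lemmas.

- Lemma 1 bounds the error of Algorithm 1.
- Lemma 2 shows that its comparisons have a relative margin independent of the degree.
- Lemma 3 uses this margin to implement the algorithm in one fixed GraphSAGE network.

Throughout, $v$ is $\kappa$-balanced and $d=d_v\ge r$.

**Lemma 1.** *There are constants $A,C\geq 1$, depending only on $r$, such that if $m\ge A(\kappa s+s^2)$, then $|\Phi(D)-c_v^F|\le C/s$ with probability at least $0.9$.*

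*Proof.* We take $A$ large enough for each of the finitely many requirements below.

**Step 1: fixing the features outside $\mathcal N(v)$.** Put $\sigma=md\tau=sdY_0$. We have $\Pr[dY_0<0.01]\le0.01$ and $\Pr[dY_0>5]\le e^{-5}$. So, with probability at least $0.98$,

$$s/100\le\sigma\le5s .$$

Condition on a value of column $0$ for which this holds. For $u\in\mathcal N(v)$ and $k\in[m]$, let

$$\theta_{uk}=\min\big(\{\tau\}\cup\{x_{yk}:y\in\mathcal N(u)\setminus\mathcal N(v)\}\big).$$

Call $u$ *bad* if $\theta_{uk}<\tau$ for more than $m/(2r)$ indices $k$, and *good* otherwise. For fixed $u$, the events $\theta_{uk}<\tau$ are independent. Each has probability at most $\kappa d\tau\le5\kappa s/m\le1/(4r)$. By Hoeffding's inequality,

$$\Pr[u\text{ is bad}]\le e^{-m/(8r^2)}\le \frac1{20000\,m}.$$

With probability at least $0.99$, the fraction of bad neighbors is therefore at most $1/(200m)$. Condition also on features outside $\mathcal N(v)$ for which this holds. The entries $x_{uk}$ with $u\in\mathcal N(v)$ and $k\ge1$ remain independent and uniform.

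Let $\mathcal H$ be the set of copies of $F$ at $v$ that use only good nodes. Then

$$|\mathcal H|=c_v^F\,(d)_r+O(d^r/s).\tag{1}$$

**Step 2: cancelling the first-order error.** For $U=(u_1,\dots,u_r)\in\mathcal H$ and $l\in[r]$, define

$$\theta_{U,l,k}=\min_{p\in\mathcal N_F(l)}\theta_{u_pk},\qquad \Theta_{U,l}=\sum_{k=1}^m\theta_{U,l,k},\qquad \xi_{U,l}=\frac1{\Theta_{U,l}}\sum_{k=1}^m\mathbf 1[x_{u_lk}<\theta_{U,l,k}].$$

Since the nodes of $U$ are good, $\Theta_{U,l}\ge m\tau/2$. Under our conditioning, $\xi_{U,l}$ depends only on the features of $u_l$. Its mean is $1$, and its variance is at most $1/\Theta_{U,l}\le200d/s$.

For $0\le i\le r$, let $Z_i=\sum_{U\in\mathcal H}\prod_{l\in P_i}\xi_{U,l}$. For $I\subseteq[r]$, let $\zeta_{U,I}=\prod_{l\in I}(\xi_{U,l}-1)$. Expanding the products gives

$$\sum_{i=1}^rZ_i-(r-1)Z_0=\sum_{I\subseteq[r]}(1-|I|)\sum_{U\in\mathcal H}\zeta_{U,I}.$$

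The empty set contributes $|\mathcal H|$, and singletons contribute nothing.

Fix $I$ with $|I|=b\ge2$. If $\{u_l:l\in I\}\ne\{u'_l:l\in I\}$, then some node's features occur in exactly one centered factor of $\zeta_{U,I}\zeta_{U',I}$, so this product has mean zero. At most $b!\,d^{2r-b}$ pairs $(U,U')$ remain. By Cauchy–Schwarz, each contributes at most $(200d/s)^b$. Hence $\mathbb E(\sum_U\zeta_{U,I})^2=O(d^{2r}/s^2)$. With probability at least $0.99$, it follows that

$$\sum_{i=1}^rZ_i-(r-1)Z_0=|\mathcal H|+O(d^r/s).\tag{2}$$

**Step 3: sampling the remaining node.** Let $\nu$ count the pairs $(u,k)\in\mathcal N(v)\times[m]$ with $x_{uk}<\tau$. Its mean is $\sigma$, so $\nu\le100\sigma$ with probability at least $0.99$. Assume this event. In particular, $|J|\le500s$.

For $i\ge1$, let $Z_i(u)$ be the part of $Z_i$ coming from tuples with $u_i=u$. Since $\xi_{U,l}\le\frac2{m\tau}\#\{k\in[m]:x_{u_lk}<\tau\}$ and $2\nu/(m\tau)\le200d$,

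$$0\le Z_i(u)\le(200d)^{r-1},\qquad 0\le Z_0\le(200d)^r.\tag{3}$$

Given columns $1,\dots,m$, the nodes $w_j$ with $j\in T$ are independent and uniform in $\mathcal N(v)$. Thus $\bar Z_i=\frac dm\sum_{j\in T}Z_i(w_j)$ has conditional mean $Z_i$ and conditional variance $O(d^{2r}/m)$. With probability at least $0.99$,

$$\bar Z_i=Z_i+O(d^r/s)\qquad\text{for all }i\in[r].\tag{4}$$

**Step 4: reading these sums from the record.** With probability at least $0.99$, all of $w_1,\dots,w_{2m}$ are good. The probability that some column in $[m]$ has two entries below $\tau$ within $\mathcal N(v)$ is at most $m(d\tau)^2/2=\sigma^2/(2m)\le0.01$. Exclude both failures.

Expand each factor $\xi_{U,l}$ in $Z_0$ and in $\sum_{j\in T}Z_i(w_j)$ as a sum over an index $k_l$. In the latter sum, also set $k_i=j$. A nonzero term has $x_{u_lk_l}<\tau$ for each $l\in P_i$, which forces $k_l\in J$ and $u_l=w_{k_l}$. Moreover, for $k\in J$ and $u\in\mathcal N(v)$,

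$$a_{uk}=Y_k\quad\Longleftrightarrow\quad w_k\in\mathcal N(u)\ \text{ and }\ Y_k<\theta_{uk}.$$

So every nonzero term gives an $i$-admissible tuple.

Conversely, let $\mathbf k$ be $i$-admissible and put $U=(w_{k_1},\dots,w_{k_r})$. Every pair of positions meets $P_i$. The $\beta$-tests therefore show that the nodes of $U$ are distinct, and the $\alpha$-tests show that $U\in\mathcal H$ and that its term is nonzero. Thus the nonzero terms correspond bijectively to the $i$-admissible tuples, and their values are $\prod_{l\in P_i}\Theta_{U,l}^{-1}$.

For $k\in[m]\setminus J$ we have $\alpha_{jk}=\theta_{w_jk}$. The sum in the definition of $\widehat\Theta_{\mathbf k,l}$ is thus $\Theta_{U,l}$ minus an amount in $[0,|J|\tau]$. The relative loss is at most $1000s/m\le1/(2s)$. In particular, the sum is at least $m\tau/4$, and

$$\Big(1-\frac1{2s}\Big)\Theta_{U,l}\le\widehat\Theta_{\mathbf k,l}\le\Theta_{U,l}.$$

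Together with (3), this gives

$$S_0=Z_0+O(d^r/s),\qquad \frac dmS_i=\bar Z_i+O(d^r/s)\quad(i\in[r]).\tag{5}$$

**Step 5: the denominator.** The variables $Y_j$ with $j\in T$ are independent, and

$$\mathbb EY_j^p=\frac{p!}{(d+1)\cdots(d+p)}.$$

For $p=1,2$, the variance of $Y_j^p$ is at most six times its squared mean. By Chebyshev's inequality, with probability at least $0.99$, both $\mu_1$ and $\mu_2$ are within relative error $1/(10s)$ of their means. Now

$$\frac{2(\mathbb E\mu_1)^2}{\mathbb E\mu_2}-1=\frac1{d+1}\le\frac1{r+1}.$$

It follows that $q=\frac1{d+1}+O(1/s)$ and $\hat d_i=d-i+O(d/s)$. The clipping ensures $\hat d_i=\Omega(d)$, and $d\ge r$ ensures $(d)_r=\Omega(d^r)$.

Combining these estimates with (1), (2), (4) and (5) gives $\Phi(D)=c_v^F+O(1/s)$. The excluded events have total probability at most $0.09$. ∎

Call $a_{w_jk}$ and $x_{w_jk}$ the *raw values* at $(j,k)$, where $j\in[2m]$, $k\in[m]$ and $j\neq k$. There are at most $4m^2$ raw values.

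**Lemma 2.** *Given column $j$, each raw value at $(j,k)$ has density at most $\kappa d$. For $R\ge2$, the following hold together with probability $1-O(\kappa m^2/R)$:*

1. *$1/R\le dY_k\le R$ for $0\le k\le2m$.*
2. *$|Y_k-\tau|\ge1/(Rd)$ for $k\in[m]$.*
3. *$x_{yk}\ge Y_k+1/(Rd)$ for $k\in[2m]$ and $y\in\mathcal N(v)\setminus\{w_k\}$.*
4. *Each raw value at $(j,k)$ equals $Y_k$ or differs from it by at least $1/(Rd)$.*

*Proof.* A minimum of $n$ independent uniform variables has density at most $n$. Column $j$ determines $w_j$ and is independent of column $k$. This proves the density bound.

Each $Y_k$ has density at most $d$ and mean below $1/d$, and for $k\ge1$ it is independent of $\tau$. So each instance of item 1 or 2 fails with probability at most $2/R$.

Fix any node $y$. When $y\ne w_k$, the number $Y_k$ equals the minimum of column $k$ over $\mathcal N(v)\setminus\{y\}$. That minimum is independent of $x_{yk}$. Therefore

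$$\Pr\big[y\ne w_k,\ |x_{yk}-Y_k|<1/(Rd)\big]\le2/(Rd).$$

For item 3, sum over $y\in\mathcal N(v)$. For item 4, condition on column $j$ and sum over the at most $\kappa d+1$ nodes of $\mathcal N(w_j)\cup\{w_j\}$. A union bound over the indices finishes the proof. ∎

We use the following form of universal approximation [15]: every continuous real function on a compact subset of Euclidean space is a uniform limit of ReLU MLPs with one hidden layer.

**Lemma 3.** *Fix $F,\kappa,s,m$, an odd integer $\ell$, and $\gamma\in(0,1)$. Give each node $\ell$ independent blocks of $2m+1$ features, and let $D^1,\dots,D^\ell$ be the resulting records. There is a two-round GraphSAGE network of width $\ell(6m+3)$ and state dimensions $O(\ell m)$ such that, for every graph and every $\kappa$-balanced node $v$,*

$$\Pr\Big[\,\big|z_v-\operatorname{median}_{b\in[\ell]}\Phi(D^b)\big|\le\gamma\Big]\ge1-\gamma .$$

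*Proof.* No choice below depends on the graph or on $d$. We omit the block index when treating a single block.

**Choice of constants.** Choose $R$ so that items 1–4 of Lemma 2 hold in all blocks with probability at least $1-\gamma/2$. On this event, $D/Y_0$ belongs to the compact set $\mathcal C$ of arrays satisfying these conditions:

- $Y_0=1$, so that $\tau=s/m$.
- All $Y_k$ lie in $[R^{-2},R^2]$, and all $\alpha_{jk},\beta_{jk}$ lie in $[0,\tau]$.
- $|Y_k-\tau|\ge R^{-2}$ for $k\in[m]$.
- For $k\in J$, each $\alpha_{jk}$ and $\beta_{jk}$ equals $Y_k$ or differs from it by at least $R^{-2}$.

On $\mathcal C$, the set $J$ and the admissible tuples are locally constant, and all denominators in Algorithm 1 are positive. Hence $\Phi$ is continuous on $\mathcal C$. By Tietze's theorem, it has a continuous extension $\widetilde\Phi$ with compact support. Choose a positive integer $Q$ such that changing every entry by at most $R^4/Q$ changes $\widetilde\Phi$ by at most $\gamma/2$.

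Let $\chi:[0,\infty)\to[0,Q]$ be continuous and piecewise linear with finitely many pieces. Choose it to equal $\min(Q,\lfloor Qt/R^2\rfloor)$ for all $t$ outside a set $E$ of measure at most $\gamma/(8\ell m^2\kappa R)$.

Given a column $j$ with $dY_j\le R$, the ratio of a raw value at $(j,k)$ to $Y_j$ has density at most $\kappa R$. So, after excluding a further event of probability at most $\gamma/2$, none of these ratios lies in $E$. We work on the remaining event.

Finally, choose $\eta\in(0,\frac12)$ with $(1+\eta)/(1-\eta)<1+R^{-2}$.

**First round.** In each block, pool the constant $1$ and the numbers $1-x_{uk}$. This uses $2m+2$ channels. Write $\mathbf a_u$ for the vector of all minima $a_{uk}$ in all blocks. Using a constant channel, $\mathbf W^1$ can form $(B,\mathbf x_u,\mathbf a_u)$ at every non-isolated node, for any fixed $B>0$. Normalization gives

$$\mathbf h^1_u=\frac{\lambda_u}B(B,\mathbf x_u,\mathbf a_u),\qquad \lambda_u=\frac B{\|(B,\mathbf x_u,\mathbf a_u)\|_2}.$$

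Take $B$ large enough that $\lambda_u\in[1-\eta,1]$ always holds.

**Second round.** For $j\in[2m]$, list the numbers $a_{uk},x_{uk}$ with $k\in[m]\setminus\{j\}$ as $e_1,e_2,\dots$, and define

$$\Gamma_{uj}=\sum_i(Q+1)^{-i}\chi(e_i/x_{uj})\in[0,1).$$

The product $x_{uj}\Gamma_{uj}$ is a fixed linear combination of $x_{uj}$ and finitely many terms $\operatorname{ReLU}(e_i-t\,x_{uj})$. It is therefore a positively homogeneous ReLU function of $(\mathbf x_u,\mathbf a_u)$. Consequently, an MLP applied to $\mathbf h^1_u$ computes exactly the nonnegative numbers

$$2,\qquad 2-\lambda_ux_{uj},\qquad 2-\lambda_ux_{uj}(1+\eta\Gamma_{uj})\qquad(j\in[2m]).$$

Pool these, using $4m+1$ channels per block.

By items 1 and 3 of Lemma 2, each $y\in\mathcal N(v)\setminus\{w_j\}$ has $x_{yj}\ge(1+R^{-2})Y_j$. The choice of $\eta$ then ensures that $w_j$ attains the maximum in both channels indexed by $j$. Thus $\mathbf W^2$ can output, for each block,

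$$\lambda_vY_0,\dots,\lambda_vY_{2m},\qquad \pi_j=\lambda_{w_j}Y_j,\qquad \pi'_j=\pi_j(1+\eta\Gamma_{w_jj})\quad(j\in[2m]),$$

and nothing else. All these numbers lie in $[1/(2Rd),\,2R/d]$. After normalization, $\mathbf h^2_v$ therefore lies in the set $\mathcal L$ of positive unit vectors whose entries have ratios at most $4R^2$. This set is compact and does not depend on $d$.

**Readout.** The quantities $Y_k/Y_0$ and $\Gamma_{w_jj}=(\pi'_j/\pi_j-1)/\eta$ are given by continuous functions on $\mathcal L$. On our event, the numbers $n_i=\chi(e_i/Y_j)$ for $u=w_j$ are integers, so they are the base-$(Q+1)$ digits of $\Gamma_{w_jj}$. There are finitely many digit strings. By linear interpolation, each digit is a fixed continuous function of $\Gamma_{w_jj}$.

The number

$$\min\Big\{\frac sm,\ \frac{Y_j}{Y_0}\cdot\frac{R^2n_i}Q\Big\}$$

is within $R^4/Q$ of the entry $\min(\tau,e_i)/Y_0$ of $D/Y_0$. Indeed, if $e_i<R^2Y_j$, this is the rounding error. Otherwise $e_i\ge R^2Y_j\ge Y_0\ge\tau$, and both numbers equal $s/m$.

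Apply $\widetilde\Phi$ to the reconstructed array of each block and take the median. This defines a fixed continuous function on $\mathcal L$. Since $\Phi(D/Y_0)=\Phi(D)$, its value at $\mathbf h_v^2$ is within $\gamma/2$ of the required median. Choose $f$ to approximate this function within $\gamma/2$ on $\mathcal L$. ∎

**Proof of Theorem 1.** Set $s=\lceil2C/\epsilon\rceil$ and $m=\lceil A(\kappa s+s^2)\rceil$. By Lemma 1, each block has error at most $\epsilon/2$ with probability at least $0.9$. By Hoeffding's inequality, the median of $\ell$ blocks has larger error with probability at most $e^{-0.32\ell}$. This is at most $\delta/2$ for an odd $\ell=O(\log(1/\delta))$. Apply Lemma 3 with $\gamma=\min(\epsilon,\delta)/2$. ∎

## B Proof of Theorem 2

We use two random graphs, each determined by fair bits that are independent of the features.

- Lemma 4 hides one bit per node and gives the term $1/\epsilon^2$.
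- Lemma 5 hides one bit per pair and gives the term $\kappa/\epsilon$.

In each case, a procedure that knows the features computes the network's output by reading bits adaptively. Given the features and the transcript of this procedure, the output is fixed, while the unread bits remain independent and fair. We also use the bound $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

**Lemma 4.** *Under the hypotheses of Theorem 2, $M=\Omega(1/\epsilon^2)$.*

*Proof.* Join $v$ to $d$ other nodes, and give each of them an independent fair *type* in $\{0,1\}$. Join all pairs of type-$1$ nodes. Then $v$ is $1$-balanced. If $X$ nodes have type $1$, then $c_v^F=(X)_r/(d)_r$, because $F$ has no isolated vertex.

We maintain the following invariant: the state of $v$ is known, and the state of each other node is a known function of its own type. This holds initially.

Consider one channel of the next round. For each $b\in\{0,1\}$, sort the nodes other than $v$ in decreasing order of the value they would send if their type were $b$. Inspect types in this order until two nodes of type $b$ have been found or the list ends. Each of the two scans reads at most four new bits in expectation.

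The scans determine the maximum received by $v$. A type-$0$ node receives only the value sent by $v$. A type-$1$ node receives the maximum of that value and the values of the other type-$1$ nodes, which the top two determine. So the invariant is preserved, and the whole simulation reads at most $8M$ bits in expectation.

Suppose $M\le d/160$. With probability at least $0.9$, at least $d/2$ bits remain unread. Given such a transcript, each value of $X$ has probability at most $\sqrt{2/d}$.

For large $d$ and $x\ge d/4$,

$$\frac{(x+1)_r-(x)_r}{(d)_r}=\frac{r\,(x)_{r-1}}{(d)_r}\ge\frac{b_1}d,$$

where $b_1>0$ depends only on $r$. Hence at most $2\epsilon d/b_1+1$ values $x\ge d/4$ give a density within $\epsilon$ of the output. Chebyshev's inequality gives $\Pr[X<d/4]\le4/d$. The success probability is therefore at most

$$0.1+\frac4d+\Big(\frac{2\epsilon d}{b_1}+1\Big)\sqrt{\frac2d}.$$

Take $d=\lfloor b_1^2/(128\epsilon^2)\rfloor$. This bound is then at most $0.35+o(1)$ as $\epsilon\to0$, contradicting the hypothesis for small $\epsilon$. Thus $M>d/160$. ∎

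**Lemma 5.** *Under the hypotheses of Theorem 2, $M=\Omega(\kappa/\epsilon)$.*

*Proof.* Let $g=\lfloor\kappa\rfloor$, and take disjoint groups $V_1,\dots,V_g$ of $d$ nodes each. Join all pairs in different groups. Join each pair within a group independently with probability $\frac12$. For each $i$, add a node $v_i$ with neighborhood $V_i$. Group nodes have degree at most $gd$, so every $v_i$ is $\kappa$-balanced.

**Simulation.** Suppose that all states before a round are known, and consider one channel. Among the group nodes, let $w$ send the largest value, and say $w\in V_j$.

Every group node outside $V_j$ is adjacent to $w$. Its maximum is therefore known without reading a bit, as are the maxima at $v_1,\dots,v_g$.

For each $u\in V_j$, inspect the pairs $uy$ with $y\in V_j\setminus\{u\}$, in decreasing order of the value sent by $y$, until an edge is found or the list ends. All other edges at $u$ are known, so this determines its maximum. The scan reads at most two new bits in expectation.

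The whole simulation thus reads at most $2dM$ bits in expectation. Fix an index $i$ for which

$$\mathbb E[\text{number of bits read inside }V_i]\le2dM/g,\tag{6}$$

where the expectation is over both the graph and the features.

Suppose $M\le gd/200$. With probability at least $0.9$, at most $d^2/10$ bits inside $V_i$ are read. For $d\ge4$, at least $d^2/4$ then remain unread.

**Anticoncentration.** Relabel $F$ so that $12$ is an edge. For a graph $H$ on $V_i$ and distinct $u,w\in V_i$, let $X_{uw}$ count the injective tuples $(u,w,u_3,\dots,u_r)$ that realize all edges of $F$ other than $12$. Call $H$ *typical* if $X_{uw}\ge b_2d^{r-2}$ for all $u\ne w$, where $b_2=b_2(F)\in(0,1]$ is a sufficiently small constant.

The random graph on $V_i$ is typical with probability $1-o(1)$ as $d\to\infty$. For $r=2$, this holds because $X_{uw}=1$. For $r\ge3$, the mean of $X_{uw}$ is $\Omega(d^{r-2})$. Changing a pair that meets $\{u,w\}$ changes $X_{uw}$ by $O(d^{r-3})$, and changing any other pair changes it by $O(d^{r-4})$. The squares of these bounds sum to $O(d^{2r-5})$. The bounded differences inequality gives failure probability $e^{-\Omega(d)}$ for each $(u,w)$, and a union bound applies.

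If $H$ is typical and $H\subsetneq H'$, then the $F$-density of $H'$ exceeds that of $H$ by at least $b_2/d^2$.

Now fix the features and a transcript that leaves at least $d^2/4$ bits inside $V_i$ unread. Consider the typical completions on $V_i$ whose density is within $\epsilon$ of $z_{v_i}$. A chain of such graphs has at most $2\epsilon d^2/b_2+1$ members, so the family is a union of at most that many antichains. By Sperner's theorem, an antichain in $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ members. Each of our antichains therefore has conditional probability at most $2/d$.

The success probability at $v_i$ is thus at most

$$0.1+o(1)+\frac{4\epsilon d}{b_2}+\frac2d .$$

For $d=\lfloor b_2/(16\epsilon)\rfloor$, this is at most $0.35+o(1)$ as $\epsilon\to0$, uniformly in $\kappa$. This contradicts the hypothesis for small $\epsilon$. Hence $M>gd/200=\Omega(\kappa/\epsilon)$. ∎

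**Proof of Theorem 2.** Choose $\epsilon_F$ small enough for both lemmas. The larger of their two bounds is at least half their sum. ∎

## C Proofs of Theorem 3 and Proposition 4

**Proof of Theorem 3.** (a) A ReLU MLP with one hidden layer can take any prescribed values on a finite set: project the set injectively to a line and interpolate linearly. Identify the nodes with $[n]$, and let $\phi_1(\mathbf x_u)$ be the $u$-th standard basis vector. The pooled vector at $u$ is then its adjacency row $\mathbf A_u$.

Let $\mathbf h^1_u$ be the normalization of $(\operatorname{ReLU}(\mathbf x_u),\operatorname{ReLU}(-\mathbf x_u),\mathbf A_u)$. If $u$ is not isolated, the largest entry of $\mathbf A_u$ is $1$, so the normalizing factor can be recovered. Thus $\mathbf h_u^1$ determines both $u$ and $\mathbf A_u$.

Only finitely many such states occur. We can therefore choose $\phi_2(\mathbf h^1_u)$ to have the value $\sum_y2^yA_{uy}$ in coordinate $u$ and zero elsewhere. The pooled vector at $v$ now determines $\mathcal N(v)$ and the adjacency row of each neighbor.

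Let $\mathbf W^2$ be the identity. The block $\mathbf h^1_v$ has norm $1$, so the second normalizing factor can also be recovered. Hence $\mathbf h^2_v$ determines $c_v^F$. It takes finitely many values, so $f$ can be chosen by interpolation.

(b) Run the network on the complete graph, and fix a node $v$. In each channel, mark two nodes that send the largest values. At most $2M$ nodes are marked. Delete every edge whose endpoints are both unmarked and different from $v$.

In each channel, every node keeps an edge to a neighbor that attained its maximum. By induction over the rounds, no state changes. The node $v$ is $1$-balanced in both graphs. At most $2M(n-2)$ edges remain among its neighbors, so $c_v$ falls from $1$ to at most $4M/(n-1)$. Therefore $1-4M/(n-1)\le2\epsilon$. ∎

**Proof of Proposition 4.** (a) After one round, the middle node of a three-node path has the same output distribution as it has in the triangle on those nodes. It is $1$-balanced in both graphs, and its clustering coefficients are $0$ and $1$. The two success events are disjoint, so they cannot both have probability at least $\frac23$.

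(b) Use the graph and simulation of Lemma 5 with $g$ groups and $d=2$. Then $c_{v_i}$ is the single hidden bit of $V_i$. By (6), for some $i$ this bit is read with probability $p\le4M/g$. The success probability at $v_i$ is at most $p+(1-p)/2$. Thus $p\ge\frac13$, and $M\ge g/12=n/36$.

(c) We use a simple instance of the convergence of max aggregation on large graphs, studied in [7]. Let $\mathcal X$ be the support of the feature distribution. Define continuous maps on $\mathcal X$ by $H_0(\mathbf x)=\mathbf x$ and

$$H_t(\mathbf x)=\psi_t\Big(H_{t-1}(\mathbf x),\ \max_{\mathbf y\in\mathcal X}\phi_t(H_{t-1}(\mathbf y))\Big).$$

Consider the complete graph on $n+1$ nodes and the complete bipartite graph with $n$ nodes on each side. Fix $\rho>0$, and cover $\mathcal X$ by finitely many open balls of radius $\rho/2$ centered in $\mathcal X$. Each ball has positive probability. A union bound shows that, with probability tending to $1$, the features in every neighborhood are $\rho$-dense in $\mathcal X$.

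By induction and uniform continuity on compact sets, $\max_u\|\mathbf h_u^t-H_t(\mathbf x_u)\|\to0$ in probability in both graph sequences. The output $z_v$ therefore has the same limiting law in both, namely that of $f(H_K(\mathbf x_v))$.

The clustering coefficients are $1$ and $0$, respectively. If the requirement held, the limiting law would give mass at least $\frac23$ to each of the disjoint closed intervals $[1-\epsilon,1+\epsilon]$ and $[-\epsilon,\epsilon]$, which is impossible. ∎
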